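# The Worst-Case Error of Approximate Cross-Validation with Low-Rank Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate cross-validation (ACV) replaces $N$ model fits by one. On low-rank data, its error is expected to depend on the rank $R$ rather than on the dimension. But the available bounds for arbitrary data do not involve the rank, and they grow polynomially as the ridge penalty $\lambda$ shrinks. We ask what the rank guarantees by itself, and we answer for logistic regression. Let $\kappa=\max_n\|x_n\|^2/(N\lambda)$. For $R\ge3$ and large $\kappa$, the worst-case mean error of ACV's predicted probabilities has exact order
$$\min\Big\{\frac RN\cdot\frac{\log\kappa}{\log\log\kappa},\ 1\Big\}.$$
The upper bound needs no assumptions and extends to approximately low-rank data. So ACV tolerates exponentially weak regularization, but low rank alone does not suffice: on some rank-three datasets, exact cross-validation misclassifies at least $N-1$ points while ACV reports at most 19. For independent draws from any rank-$R$ distribution, the expected error is $O(R\log N/N)$ for every $\lambda>0$, and it can reach $(R/N)\log(N/R)/\log\log(N/R)$ in order.

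## 1 Introduction

Leave-one-out cross-validation (LOOCV) assesses a model by refitting it once per datapoint. ACV methods predict the outcome of these refits from the Hessian at a single fit (Pregibon, 1981; Beirami et al., 2017; Giordano et al., 2019; Rad and Maleki, 2020). Stephenson, Udell and Broderick (2020) argue that ACV stays accurate in high dimensions when the covariates have approximately low rank. They prove that, under a ridge penalty, ACV on rank-$R$ data has the same error as ACV on an $R$-dimensional problem.

That reduction leaves a question: how large can the error on an $R$-dimensional problem be? For unit-norm covariates, their quantitative bound has order $1/(N^2\lambda^3)$. It does not improve with the rank, and it stops being informative near $\lambda=N^{-2/3}$. Their consistency result assumes bounded covariates, a condition they suspect is unnecessary. Later analyses obtain better rates for Gaussian covariates (Rubinstein and Hopkins, 2025; Bellec, 2025, 2026), which does not isolate the role of rank.

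We determine the worst-case error for logistic regression, up to absolute constants, as a function of the sample size, the rank and the penalty. Two ideas drive the result.

First, we attach an interval of residual sizes to each correctly classified point whose prediction moves far when it is deleted. No residual size lies in more than $O(R)$ of these intervals. Integrating over sizes gives the upper bound.

Second, we construct data in three dimensions that keep producing such points at smaller and smaller residual sizes. The construction branches like a tree, which lets it survive random sampling.

## 2 Background: approximate CV for logistic regression

We observe $x_n\in\mathbb R^D$ and $y_n\in\{\pm1\}$ for $n=1,\dots,N$, with $N\ge2$. Let $\ell(z)=\log(1+e^{-z})$ and $\sigma(z)=1/(1+e^{-z})$. The fit minimizes $\frac1N\sum_n\ell(y_nx_n^T\theta)+\frac\lambda2\|\theta\|^2$ with $\lambda>0$. A leave-one-out fit deletes one term of the sum. Setting $v_n=y_nx_n/\sqrt{N\lambda}$ and $\beta=\sqrt{N\lambda}\,\theta$ gives the equivalent objective
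$$F(\beta)=\sum_n\ell(v_n^T\beta)+\tfrac12\|\beta\|^2 .$$
Throughout, $\kappa$ is an upper bound on $\max_n\|v_n\|^2$. Let $\hat\beta$ minimize $F$, and let $\hat\beta_{\setminus n}$ minimize the objective $F_{\setminus n}$ without term $n$.

Define the margin $z_n=v_n^T\hat\beta$, the residual $a_n=\sigma(-z_n)$, and the weight $w_n=a_n(1-a_n)$. Put
$$B=\sum_nw_nv_nv_n^T,\qquad H=B+I,\qquad q_n=v_n^TH^{-1}v_n,\qquad h_n=w_nq_n .$$
Deleting point $n$ lowers its margin by $\delta_n=v_n^T(\hat\beta-\hat\beta_{\setminus n})$. The Newton step (NS) and the infinitesimal jackknife (IJ) estimate this drop by
$$\delta_n^{\rm NS}=a_nv_n^T(H-w_nv_nv_n^T)^{-1}v_n=\frac{a_nq_n}{1-h_n},\qquad \delta_n^{\rm IJ}=a_nq_n .$$
We write $\delta_n^{\rm ACV}$ for either estimate. Every result below holds for both.

When the margin drops by $t$, the predicted probability of the observed label drops by $\psi_n(t)=\sigma(t-z_n)-\sigma(-z_n)$. We measure the error of ACV by
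$$\mathcal E=\frac1N\sum_n\big|\psi_n(\delta_n)-\psi_n(\delta_n^{\rm ACV})\big| .$$
This controls the error in any CV score that is Lipschitz in the predicted probability, such as the Brier score. The choice of scale matters, since errors in the margins can be polynomially large in $\kappa$ (Section 5).

Our measure of approximate rank is the usual degrees of freedom. For $A\succeq0$, let $\mathrm{df}(A)=\mathrm{tr}[A(A+I)^{-1}]$, an increasing concave function of $A$. Set $d=\mathrm{df}(B)=\sum_nh_n$. Let $X$ have rows $x_n^T$ and singular values $s_1(X)\ge s_2(X)\ge\cdots$. Since $B\preceq X^TX/(4N\lambda)$, every integer $K\ge0$ satisfies
$$d\le K+\frac1{4N\lambda}\sum_{i>K}s_i(X)^2. \tag{1}$$
In particular, $d\le\min\{\operatorname{rank}X,\ N\kappa/4\}$.

## 3 Main results

The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. Define the increasing function
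$$\Psi(\kappa)=\frac{\log(1+\kappa)}{\log(2+\log(1+\kappa))}.$$
It has order $\kappa$ for $\kappa\le1$, and order $\log\kappa/\log\log\kappa$ for large $\kappa$. The results of this section are proved in Appendix D.

**Theorem 1.** **(1) Accuracy:** *Every dataset and every $\lambda>0$ satisfy*
$$\mathcal E\le C\,\frac dN\,\Psi(\kappa).$$
**(2) Sharpness:** *Let $N\ge2$, $R\ge3$ and $\kappa\ge1/N$. Over all datasets of $N$ points with rank at most $R$ and $\max_n\|v_n\|^2\le\kappa$,*
$$\sup\mathcal E\ \asymp\ \min\Big\{\frac RN\,\Psi(\kappa),\ \kappa^2,\ 1\Big\}.$$

For unit-norm covariates, the earlier rate $1/(N^2\lambda^3)$ equals $N\kappa^3$. At $\lambda=1/N$, for example, that rate is $N$, whereas Theorem 1 gives $O(R/N)$. By (1), part (1) also covers approximately low-rank data. Our first corollary locates the point at which low rank stops helping.

**Corollary 1.** *Let $R\ge3$ and $N/R\to\infty$. The worst-case error tends to zero if and only if*
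$$\log(1+\kappa)=o\Big(\frac NR\log\frac NR\Big).$$
*For every large $N$, there is a rank-three dataset on which exact LOOCV misclassifies at least $N-1$ points and ACV misclassifies at most 19.*

Thus at fixed $\lambda$ and fixed rank, some bound on the covariates is needed, but norms up to $\exp(o(N\log N))$ are allowed.

Our second corollary concerns the fast algorithm of Stephenson et al. (2020). It replaces $B$ by a Nyström approximation $\tilde B$, which has rank at most $K$ and satisfies $0\preceq\tilde B\preceq B$. In our normalization, it then replaces $q_n$ by
$$\tilde q_n=\min\Big\{v_n^T(\tilde B+I)^{-1}v_n,\ \frac{\|v_n\|^2}{1+w_n\|v_n\|^2}\Big\}.$$

**Corollary 2.** *Let $\tilde d=\sum_nw_n\tilde q_n$. Then $\tilde d\le K+\mathrm{tr}(B-\tilde B)$. The error of the fast algorithm, relative to exact LOOCV, is at most $C\tilde d\,(1+\Psi(\kappa))/N$.*

The quantity $\tilde d$ costs $O(N)$ extra operations to compute.

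Finally, we ask how much of the worst case remains when the data are random.

**Theorem 2.** *Let the data be i.i.d., with covariates supported on a subspace of dimension $R$.*

**(1) Accuracy:** *For every such distribution and every $\lambda>0$, we have $\mathbb E\,\mathcal E\le CR\log N/N$.*

**(2) Lower bound:** *If $R\ge3$ and $\min\{\kappa,N/R\}\ge C$, then some such distribution, depending on $N$, has $\|v_n\|^2\le\kappa$ and*
$$\mathbb E\,\mathcal E\ge c\,\frac RN\,\Psi\big(\min\{\kappa,N/R\}\big).$$

Part (1) requires no moments and no model for the labels. Part (2) shows that the classical rate $R/N$ fails even for i.i.d. data. It matches Theorem 1 whenever $\kappa$ is at most a fixed power of $N/R$. For unrestricted $\kappa$ and $R\le N^{1-c}$, the two parts differ by a factor $\log\log N$, which we have not closed.

## 4 Accuracy of ACV at any level of regularization

Proofs for this section are in Appendix B. We begin with two facts about the approximations themselves.

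**Lemma 1.** *(a) If $\tilde q\ge0$ and $\tilde h=w_n\tilde q<1$, then*
$$0\le\psi_n(a_n\tilde q)\le\psi_n\big(a_n\tilde q/(1-\tilde h)\big)\le3\tilde h .$$
*(b) If $\kappa\le1$, then $|\psi_n(\delta_n)-\psi_n(\delta_n^{\rm ACV})|\le21\kappa h_n$.*

Part (b) handles strong regularization. Part (a) says that ACV never changes the fitted probabilities by more than $3d$ in total. Hence
$$\Big|N\mathcal E-\sum_n\psi_n(\delta_n)\Big|\le3d. \tag{2}$$
For large $\kappa$, then, the question is how far *exact* LOOCV can move from the training fit. In this regime our upper bounds also hold with no correction at all. The lower bounds show that NS and IJ cannot improve their order in the worst case.

A Taylor expansion does not help here, because one deletion can change the Hessian by a huge factor. We instead count unstable points with the following lemma.

**Lemma 2.** *For $n$ in a finite set $S$, let $p_n\in[0,1]$ and $f_n,g_n\in\mathbb R^D$ satisfy $f_n^Tg_n=1$ and*
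$$\|g_n\|^2+\sum_{m\in S\setminus\{n\}}p_m\min\{1,(f_m^Tg_n)^2\}\le1 .$$
*Then $\sum_np_n\le8\,\mathrm{df}\big(\sum_np_nf_nf_n^T\big)$.*

We take $f_n$ proportional to $v_n$, and $g_n$ proportional to the exact displacement $\hat\beta-\hat\beta_{\setminus n}$. Two choices of scaling give two inequalities.

**Proposition 1.** *(a) $\sum_nw_n\min\{1,\delta_n\}\le16d$.*

*(b) For every $s>0$, at most $32d$ points satisfy both $a_n\le1/2$ and $a_n\le s\le a_n\delta_n$.*

Part (b) explains the function $\Psi$. Put $u_n=\log(1/a_n)$. For a confident prediction to change much, $\delta_n$ must be of order at least $u_n$. On a logarithmic scale, the interval $[a_n,a_n\delta_n]$ then has length at least about $\log u_n$. These intervals overlap at most $32d$ times, in a range of length about $\log\kappa$.

**Proposition 2.** *For every $L\ge0$,*
$$\sum_{n:\ u_n\le L\text{ or }\delta_n\le2}\psi_n(\delta_n)\le d\Big(205+32\int_0^L\frac{du}{\log\max\{2,u/2\}}\Big).$$
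*In particular, $\sum_n\psi_n(\delta_n)\le Cd\,(1+\Psi(\kappa))$.*

## 5 Low-rank data on which ACV fails

A correctly classified point with a very large norm acts as a wall. It pushes on the fit with force $a_n\|v_n\|$ and has stiffness $w_n\|v_n\|^2$. We place many walls through almost the same point, with decreasing forces and increasing stiffnesses. The Hessian treats the stiffest walls as resisting motion in both directions, although each resists it in only one. When an earlier wall is deleted, the fit can move in a direction that the later walls allow.

For random data, we must prepare later walls for each set of earlier walls that might be drawn. We therefore index the walls by a tree. A *node* is a word $\nu$ over $\{1,\dots,M\}$ of length $|\nu|\le k$. The *root* is the empty word, and a *leaf* has length $k$. Write $\nu\sqsubseteq\mu$ if $\nu$ is a prefix of $\mu$, allowing equality. Given vectors $v_\nu$, define
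$$G_\mu(\beta)=\tfrac12\|\beta\|^2+\sum_{\nu\sqsubseteq\mu}\ell(v_\nu^T\beta),\qquad\beta_\mu=\arg\min G_\mu .$$
Let $\alpha_0\in(0.40,0.41)$ solve $\alpha_0=\sigma(-\alpha_0)$. Put $\alpha_j=\alpha_0M^{-90j}$, and define $\zeta_j>0$ by $\sigma(-\zeta_j)=\alpha_j$.

**Lemma 3.** *There is an absolute constant $M_0\ge100$ with the following property. For all $k\ge1$ and $M\ge\max\{k,M_0\}$, there are vectors $v_\nu\in\mathbb R^3$ with $\|v_\nu\|^2\le M^{130k}$ such that:*

*(a) $v_\nu^T\beta_\nu=\zeta_{|\nu|}$, and $|v_\nu^T\beta_\mu-\zeta_{|\nu|}|\le1/4$ whenever $\nu\sqsubseteq\mu$.*

*(b) If $\nu i'\sqsubseteq\mu$ and $i<i'$, then $v_{\nu i}^T\beta_\mu\ge\zeta_{|\nu|+1}+M^{10}$.*

*(c) If neither of $\nu,\mu$ is a prefix of the other, then $v_{\nu i}^T\beta_\mu\ge M^{10}$ for every child $\nu i$.*

Call a node *even* if all its letters are even; this includes the root. Let $S$ be a multiset of at most $M^{k+1}$ even nodes. We say that $S$ *selects* the leaf $\mu=(i_1,\dots,i_k)$ if:

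- $S$ contains each prefix of $\mu$ exactly once, and
- $S$ contains no node $(i_1,\dots,i_{j-1},i)$ with $i>i_j$.

**Proposition 3.** *Suppose $S$ selects $\mu$, and fit the dataset $(v_\nu)_{\nu\in S}$. Each of the $k$ nonempty prefixes of $\mu$ has training residual at most $1/M$ and leave-one-out margin at most $-M^{10}/4$. Consequently,*
$$\sum_n\big|\psi_n(\delta_n)-\psi_n(\delta_n^{\rm ACV})\big|\ge k(1-2/M)-9 .$$
*ACV misclassifies at most 18 of these $k$ points.*

Both results are proved in Appendix C. Taking $k=20$ and $M\to\infty$ also shows that margin errors can grow as a power of $\kappa$.

## 6 Conclusions

For logistic regression, the worst-case error of ACV is proportional to the rank, and weak regularization costs a factor $\log\kappa/\log\log\kappa$. Our constants are large, so these results identify rates and are not yet practical error bars. Three questions remain open: the worst case at ranks one and two, the $\log\log N$ gap in Theorem 2, and the corresponding rate for Poisson regression.

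## Appendix A. Previous theory

The deterministic bounds of Giordano et al. (2019), Wilson et al. (2020) and Stephenson et al. (2020) depend polynomially on inverse curvature. Rubinstein and Hopkins (2025) replace global curvature by conditions near the Newton step. They obtain sharp rates for Gaussian logistic regression in dimension much smaller than $\sqrt N$. Rad and Maleki (2020) and Bellec (2025, 2026) study random designs with dimension proportional to $N$. When their conditions hold, these works also control margins or parameters, which we do not. We know of no earlier sharp rate over all datasets of a given rank.

Two results on stability are close to Proposition 2. Gonen and Shalev-Shwartz (2016) bound the mean leave-one-out increase in loss by the rank over $N$, divided by a lower bound on $\ell''$. For the logistic loss, that lower bound is exponentially small in the largest allowed margin. Mourtada and Gaïffas (2019) bound changes in fitted probabilities by degrees of freedom when $\kappa=O(1)$. Like our Lemma 1(b), their argument uses the self-concordance of Bach (2010).

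Lemma 2 adapts a device from the sketching literature: after random subsampling, a sensitive point has large leverage (Musco et al., 2022). Jambulapati et al. (2023) show that the sensitivities of Huber-like losses at any one scale sum to the order of the dimension. Proposition 1(b) is an analogue for exact deletion effects, with $d$ in place of the dimension.

## Appendix B. Proofs from Section 4

### B.1 Basic inequalities

Since $|\ell'''|\le\ell''$, we have
$$e^{-|t|}\ell''(z)\le\ell''(z+t)\le e^{|t|}\ell''(z). \tag{3}$$
Hence $w_ne^{-|t|}\le\psi_n'(t)\le w_ne^{|t|}$. Let $\rho(t)=\min\{t^2,|t|\}$. Integration gives
$$t\psi_n(t)\ge\tfrac12w_n\rho(t)\quad(t\in\mathbb R),\qquad\psi_n(t)\le w_n(e^t-1)\quad(t\ge0). \tag{4}$$

Let $\Delta_n=\hat\beta-\hat\beta_{\setminus n}$ and $t_{mn}=v_m^T\Delta_n$. Subtracting the two first-order conditions gives
$$\Delta_n+\sum_{m\ne n}\psi_m(t_{mn})v_m=a_nv_n. \tag{5}$$
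Taking the inner product with $\Delta_n$,
$$\|\Delta_n\|^2+\sum_{m\ne n}t_{mn}\psi_m(t_{mn})=a_n\delta_n. \tag{6}$$
Every term on the left is nonnegative. So $\delta_n\ge0$ and $\|\Delta_n\|\le a_n\sqrt\kappa$. It follows that $|t_{mn}|\le a_n\kappa$ for all $m$. In particular $\delta_n\le a_n\kappa$, a bound due to Jaakkola and Haussler (1999).

For $0<\xi_n\le\delta_n$, let $\bar\Delta_n=(\xi_n/\delta_n)\Delta_n$, so that $v_n^T\bar\Delta_n=\xi_n$. We have $\rho(st)\le s\rho(t)$ for $s\in[0,1]$. Thus (4) and (6) give
$$\|\bar\Delta_n\|^2+\tfrac12\sum_{m\ne n}w_m\rho(v_m^T\bar\Delta_n)\le a_n\xi_n. \tag{7}$$

### B.2 Proof of Lemma 1

(a) Since $\psi_n$ is increasing, only the last inequality needs proof. It is trivial if $\tilde h\ge1/3$. Otherwise put
$$t=\frac{a_n\tilde q}{1-\tilde h}\le\frac{3\tilde h}{2(1-a_n)} .$$
If $t\le1$, then $\psi_n(t)\le2w_nt\le3\tilde h$ by (4). If $t>1$, then $\psi_n(t)\le1-a_n\le3\tilde h/2$.

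(b) Since $|t_{mn}|\le\kappa$, we can write $\psi_m(t_{mn})=\bar w_mt_{mn}$ with $\bar w_m/w_m\in[e^{-\kappa},e^\kappa]$. By (5),
$$\delta_n=a_nv_n^T\Big(I+\sum_{m\ne n}\bar w_mv_mv_m^T\Big)^{-1}v_n .$$
So $e^{-\kappa}\delta_n^{\rm NS}\le\delta_n\le e^\kappa\delta_n^{\rm NS}$. Also,
$$\frac1{1-h_n}=1+w_nv_n^T(H-w_nv_nv_n^T)^{-1}v_n\le e^\kappa .$$
Therefore $\delta_n$, $\delta_n^{\rm NS}$ and $\delta_n^{\rm IJ}$ all lie in $[e^{-\kappa}a_nq_n,\ e^{2\kappa}a_nq_n]$. They also lie in $[0,1]$, where $\psi_n'\le ew_n$. The error is at most $e(e^{2\kappa}-e^{-\kappa})h_n\le e^3\kappa h_n$. ∎

### B.3 Proof of Lemma 2

Form a random set $T$ by keeping each $m\in S$ independently with probability $p_m/2$. Let $A_T=2\sum_{m\in T}f_mf_m^T$ and
$$Y_n=\|g_n\|^2+2\sum_{m\in T\setminus\{n\}}\min\{1,(f_m^Tg_n)^2\}.$$
The variable $Y_n$ has mean at most 1 and is independent of the event $n\in T$. By Markov's inequality, the event $\{n\in T,\ Y_n<2\}$ has probability at least $p_n/4$.

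On this event, every minimum in $Y_n$ is below 1, so $g_n^T(A_T+I)g_n=Y_n+2<4$. Since $f_n^Tg_n=1$, Cauchy–Schwarz gives $f_n^T(A_T+I)^{-1}f_n\ge1/4$. Now
$$\mathrm{df}(A_T)=2\sum_{n\in T}f_n^T(A_T+I)^{-1}f_n ,$$
so $\mathbb E\,\mathrm{df}(A_T)\ge\sum_np_n/8$. By concavity, $\mathbb E\,\mathrm{df}(A_T)\le\mathrm{df}(\sum_np_nf_nf_n^T)$. ∎

### B.4 Proof of Proposition 1

In both parts, write $t=v_m^T\bar\Delta_n$.

(a) Let $S=\{n:\delta_n>0\}$ and $\xi_n=\min\{1,\delta_n\}$. Take
$$f_n=v_n/\sqrt{\xi_n},\qquad g_n=\bar\Delta_n/\sqrt{\xi_n},\qquad p_n=w_n\xi_n/2 .$$
Since $\xi_m\xi_n\le1$,
$$p_m\min\Big\{1,\frac{t^2}{\xi_m\xi_n}\Big\}\le\frac{w_m\rho(t)}{2\xi_n}.$$
Dividing (7) by $\xi_n$ verifies the hypothesis of Lemma 2. Finally, $\sum_np_nf_nf_n^T\preceq B$, so $\sum_np_n\le8d$.

(b) Let $S$ be the set of points in question, and let $\xi_n=s/a_n\in[1,\delta_n]$. Take
$$f_n=\sqrt s\,v_n/\xi_n,\qquad g_n=\bar\Delta_n/\sqrt s,\qquad p_n=1/4 .$$
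For $m\in S$ we have $\xi_m\ge1$ and $a_m\le2w_m$. Therefore
$$\frac14\min\Big\{1,\frac{t^2}{\xi_m^2}\Big\}\le\frac{\rho(t)}{4\xi_m}\le\frac{w_m\rho(t)}{2s}.$$
Dividing (7) by $s$ verifies the hypothesis of Lemma 2. Finally,
$$\sum_{n\in S}p_nf_nf_n^T=\sum_{n\in S}\frac{a_n}{4\xi_n}v_nv_n^T\preceq B,$$
so $|S|/4\le8d$. ∎

### B.5 Proof of Proposition 2

Suppose first that $\delta_n\le2$ or $a_n>1/2$. Then $\psi_n(\delta_n)\le7w_n\min\{1,\delta_n\}$. This follows from (4) if $\delta_n\le2$, and otherwise from $\psi_n\le1-a_n\le2w_n$. By Proposition 1(a), these points contribute at most $112d$.

Every other point has $\delta_n>2$ and $u_n\ge\log2$. Assign it the interval $I_n=[u_n-\log\delta_n,\ u_n]$. By Proposition 1(b) with $s=e^{-u}$, each $u$ lies in at most $32d$ of these intervals.

If $\delta_n\le u_n/2$, then (4) gives
$$\psi_n(\delta_n)\le e^{-u_n/2}\le\frac1{\log2}\int_{u_n-\log2}^{u_n}e^{-u/2}\,du .$$
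The range of integration lies in $I_n\cap[0,\infty)$. So these points contribute at most $64d/\log2\le93d$.

Now suppose $\delta_n>u_n/2$ and $u_n\le L$. Put $\Lambda(u)=\log\max\{2,u/2\}$. The interval $[u_n-\Lambda(u_n),u_n]$ lies in $I_n\cap[0,L]$. Since $\Lambda$ is nondecreasing, the integral of $1/\Lambda$ over this interval is at least 1. So there are at most $32d\int_0^Ldu/\Lambda(u)$ such points, and each contributes at most 1. This proves the first claim.

For the second, take $L=\max\{0,\log\kappa\}$. Since $\delta_n\le a_n\kappa$, every point then enters the sum. Splitting the integral at $\sqrt L$ when $L\ge1$ shows that it is $O(L/\log(2+L))$, which is $O(\Psi(\kappa))$. ∎

## Appendix C. Proofs from Section 5

### C.1 Proof of Lemma 3

Constants in $O(\cdot)$ are absolute, and $M_0$ is chosen large relative to them. Put
$$\gamma=M^{-10},\qquad\phi_i=i\gamma\le M^{-9},\qquad r_j=\gamma^3\sqrt{\alpha_j}.$$
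Then $r_j^2/\alpha_{j+1}=\gamma^{-3}$ and $r_{j+1}=\gamma^{9/2}r_j$. Also $\zeta_j\le1+90k\log M\le M^2$ for $j\le k$.

Let $H_\nu=\nabla^2G_\nu(\beta_\nu)\succeq I$. We use the norms
$$\|x\|_\nu=(x^TH_\nu x)^{1/2},\qquad\|g\|_\nu^*=(g^TH_\nu^{-1}g)^{1/2}.$$

We construct the vectors by induction on depth. A node $\nu$ of depth $j$ will satisfy
$$\|\beta_\nu-\alpha_0e_1\|\le j\gamma^2,\qquad|v_{\nu'}^T\beta_\nu-\zeta_{|\nu'|}|\le j\gamma^2\quad\text{for all }\nu'\sqsubseteq\nu. \tag{8}$$
In particular, $\beta_\nu$ lies in the slab $\mathcal B=\{\beta:1/3\le e_1^T\beta\le1/2\}$. The node will also carry two vectors $\mathbf b_\nu,\mathbf c_\nu$ that are orthonormal for $\|\cdot\|_\nu^*$ and satisfy $\mathbf b_\nu^T\beta_\nu=\mathbf c_\nu^T\beta_\nu=0$.

At the root, take $v=e_1$, $\mathbf b=e_2$ and $\mathbf c=e_3$. The minimizer is $\alpha_0e_1$, and $\zeta_0=\alpha_0$. Now fix a node $\nu$ of depth $j<k$. Write $r=r_j$, $\mathbf b=\mathbf b_\nu$ and $\mathbf c=\mathbf c_\nu$.

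**Step 1: $G_\nu$ is nearly quadratic near $\beta_\nu$.** By (3) and (8), every $\nu'\sqsubseteq\nu$ has $\ell''(v_{\nu'}^T\beta_\nu)\ge\alpha_j/4$. Hence $\|v_{\nu'}\|_\nu^*\le2/\sqrt{\alpha_j}$. On the ball $\|\beta-\beta_\nu\|_\nu\le4r$, these margins therefore change by at most $8\gamma^3$, and
$$e^{-8\gamma^3}H_\nu\preceq\nabla^2G_\nu(\beta)\preceq e^{8\gamma^3}H_\nu. \tag{9}$$

For $\|g\|_\nu^*\le2r$, let $\beta(g)$ minimize $G_\nu(\beta)-g^T\beta$. On the boundary of the ball,
$$(\nabla G_\nu(\beta)-g)^T(\beta-\beta_\nu)\ge16e^{-8\gamma^3}r^2-8r^2>0 .$$
By convexity, $\beta(g)$ lies in the ball. Then (9) gives
$$\|\beta(g)-\beta_\nu-H_\nu^{-1}g\|_\nu=O(\gamma^3r). \tag{10}$$

**Step 2: the children.** Fix $i$. For $s\in[0,4r^2]$, let
$$g(s)=r\big(\phi_i\mathbf b+(1+\phi_i^2)\mathbf c\big)-se_1 .$$
Since $\|e_1\|_\nu^*\le1$ and $r\le\gamma^3$, we have $\|g(s)\|_\nu^*=r(1+O(1/M))$. By (10),
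$$g(s)^T\beta(g(s))=-s\,e_1^T\beta_\nu+r^2(1+O(1/M)).$$
This continuous function of $s$ exceeds $r^2/2$ at $s=0$ and is negative at $s=4r^2$. So at some $s$ it equals $\alpha_{j+1}\zeta_{j+1}=\gamma^3\zeta_{j+1}r^2$. Call the corresponding vector $g_i$, and define
$$v_{\nu i}=g_i/\alpha_{j+1}.$$
At $\beta(g_i)$, this vector has margin $\zeta_{j+1}$, so there $\nabla G_{\nu i}=g_i-\alpha_{j+1}v_{\nu i}=0$. Hence $\beta_{\nu i}=\beta(g_i)$. Step 1 now gives (8) for $\nu i$.

Let $\hat g=g_i/r$. The new Hessian is
$$H_{\nu i}=\nabla^2G_\nu(\beta_{\nu i})+(1-\alpha_{j+1})\gamma^{-3}\hat g\hat g^T. \tag{11}$$

**Step 3: the new orthonormal pair.** Define
$$f^\pm=\mathbf c-(2\phi_i\pm\gamma/2)\mathbf b-s^\pm e_1,$$
with $s^\pm$ chosen so that $(f^\pm)^T\beta_{\nu i}=0$. By (10), $s^\pm e_1^T\beta_{\nu i}=r(1+O(1/M))$. Thus $0\le s^\pm\le4r$.

For $\|\cdot\|_\nu^*$, the vectors $f^+,f^-$ span a parallelogram of area $\gamma+O(r)$. By (9) and (11), two eigenvalues of $H_\nu^{-1/2}H_{\nu i}H_\nu^{-1/2}$ are at most 2, and the third is $O(\gamma^{-3})$. So for $\|\cdot\|_{\nu i}^*$, the area is at least $c\gamma^{5/2}=cM^{-25}$.

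The same two displays give $\|\hat g\|_{\nu i}^*=O(\gamma^{3/2})$ and
$$\|f^\pm-\hat g\|_{\nu i}^*\le2\|f^\pm-\hat g\|_\nu^*=O(M^{-9}).$$
Hence $\|f^\pm\|_{\nu i}^*=O(M^{-9})$, and in particular these norms are at most 1.

Let $2\vartheta\in(0,\pi)$ be the angle between $f^+$ and $f^-$ for $\|\cdot\|_{\nu i}^*$. Dividing the area by the two lengths gives $\sin2\vartheta\ge cM^{-7}$. Thus $\tan\vartheta\ge M^{-8}$. Define the new pair by
$$f^\pm/\|f^\pm\|_{\nu i}^*=\cos\vartheta\ \mathbf c_{\nu i}\pm\sin\vartheta\ \mathbf b_{\nu i}. \tag{12}$$
It has the required properties. This completes the construction, and (a) follows from Step 2 and (8).

For the norm bound, (11) gives $H_{\nu i}\preceq6\gamma^{-3}H_\nu$. Hence $\|H_\nu\|_{\rm op}\le2(6\gamma^{-3})^j$, and
$$\|v_{\nu i}\|^2\le\|H_\nu\|_{\rm op}\,\frac{4r^2}{\alpha_{j+1}^2}\le20\cdot6^j\gamma^{-12(j+1)}\le M^{130k}.$$

**Step 4: locating descendants.** By (9) and (11), every descendant $\nu'$ of $\nu$ has $H_{\nu'}\succeq e^{-8k\gamma^3}H_\nu\succeq H_\nu/2$. So along any path, the moves after depth $j+1$ have total $\|\cdot\|_\nu$-length $O(r_{j+1})=O(\gamma^3r)$. With (10), this gives, whenever $\nu i'\sqsubseteq\mu$,
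$$\beta_\mu-\beta_{\nu i}=rH_\nu^{-1}\big[(\phi_{i'}-\phi_i)\mathbf b+(\phi_{i'}^2-\phi_i^2)\mathbf c\big]+O(\gamma^3r), \tag{13}$$
where the error is measured in $\|\cdot\|_\nu$. If $i'>i$, then
$$g_i^T(\beta_\mu-\beta_{\nu i})=r^2\big[\phi_i(\phi_{i'}-\phi_i)+(1+\phi_i^2)(\phi_{i'}^2-\phi_i^2)+O(\gamma^3)\big]\ge\gamma^2r^2 .$$
Dividing by $\alpha_{j+1}$ proves (b).

**Step 5: other branches.** For each node, define the wedge
$$W_\nu=\{\beta\in\mathcal B:\ \mathbf c_\nu^T\beta\ge M^{-8}|\mathbf b_\nu^T\beta|+3r_{|\nu|}\}.$$
By (12) and the bounds of Step 3, a point $\beta\in\mathcal B$ lies in $W_{\nu i}$ whenever $(f^\pm)^T\beta\ge3r_{j+1}$ for both signs. We apply this criterion twice.

First, if $\beta\in W_\nu$, then $(f^\pm)^T\beta\ge3r-2r\ge3r_{j+1}$. Here we used $2\phi_i+\gamma/2\le M^{-8}$. So $W_\nu\subseteq W_{\nu i}$.

Second, if $\nu i'\sqsubseteq\mu$ with $i'\ne i$, then (13) gives
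$$(f^\pm)^T\beta_\mu=r\Big[(\phi_{i'}-\phi_i)^2\mp\frac\gamma2(\phi_{i'}-\phi_i)+O(\gamma^3)\Big]\ge\frac{\gamma^2r}3\ge3r_{j+1}.$$
So $\beta_\mu\in W_{\nu i}$.

Now suppose neither of $\nu,\mu$ is a prefix of the other. Apply the second fact where their paths separate, and then the first fact along the path to $\nu$. This gives $\beta_\mu\in W_\nu$. By the form of $g_i$, we get $g_i^T\beta_\mu\ge3r^2-2r^2$. Therefore $v_{\nu i}^T\beta_\mu\ge\gamma^{-3}\ge M^{10}$, which proves (c). ∎

### C.2 Proof of Proposition 3

Say that a node $\nu i$ is *inactive at* a node $\mu'$ if Lemma 3(b) or (c) applies to the pair. Its margin at $\beta_{\mu'}$ is then at least $M^{10}$. Put $\epsilon=e^{-M^9}$. We have $|S|\le M^{k+1}$, $\|v_\nu\|\le M^{65k}$ and $k\le M$. So at $\beta_{\mu'}$, the inactive members of $S$ contribute at most $\epsilon$ in total to the objective, and at most $\epsilon$ to the norm of its gradient.

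**The full fit.** Let $\nu i\in S$ not be a prefix of $\mu$. If $\nu\sqsubseteq\mu$, then selection forces $i<i_{|\nu|+1}$, and (b) applies. Otherwise (c) applies. So every such member is inactive at $\mu$.

Hence $\|\nabla F(\beta_\mu)\|\le\epsilon$, and strong convexity gives $\|\hat\beta-\beta_\mu\|\le\epsilon$. The margin of any node therefore differs by at most $1/4$ between these two points.

Let $n$ be the prefix of $\mu$ of length $j\ge1$. By Lemma 3(a), $|z_n-\zeta_j|\le1/2$. Thus $a_n\le2\alpha_j\le1/M$ and $z_n\le M^2+1$.

**The fit without $n$.** Let $\nu=(i_1,\dots,i_{j-1})$, and let $\mu'$ be its child with the odd last letter $i_j-1$. We claim that every member $\nu'i$ of $S$, other than $n$ and the prefixes of $\nu$, is inactive at $\mu'$. There are three cases.

- If $\nu'$ is a proper prefix of $\nu$, then $i<i_{|\nu'|+1}$, and (b) applies.
- If $\nu'=\nu$, then $i$ is even and less than $i_j$. So $i<i_j-1$, and (b) applies.
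- Otherwise, neither of $\nu',\mu'$ is a prefix of the other, because $\nu'$ is even and $\mu'$ is not. So (c) applies.

It follows that $F_{\setminus n}(\beta_{\mu'})\le G_\nu(\beta_{\mu'})+\epsilon$.

By Lemma 3(a), $\nabla G_\nu(\beta_{\mu'})=\alpha_jv_{\mu'}$. Convexity and Lemma 3(b) then give
$$F_{\setminus n}(\hat\beta)\ge G_\nu(\hat\beta)\ge G_\nu(\beta_{\mu'})+\alpha_jv_{\mu'}^T(\hat\beta-\beta_{\mu'})\ge G_\nu(\beta_{\mu'})+\alpha_j(M^{10}-1).$$
Finally, $\nabla F_{\setminus n}(\hat\beta)=a_nv_n$ and $\epsilon\le\alpha_j$. Using convexity once more,
$$a_n\delta_n\ge F_{\setminus n}(\hat\beta)-F_{\setminus n}(\hat\beta_{\setminus n})\ge F_{\setminus n}(\hat\beta)-F_{\setminus n}(\beta_{\mu'})\ge\alpha_j(M^{10}-2).$$
So $\delta_n\ge M^{10}/3$, and the leave-one-out margin is at most $-M^{10}/4$.

**The error of ACV.** Each of the $k$ points has $\psi_n(\delta_n)\ge1-2/M$. On the other hand, Lemma 1(a) gives $\sum_n\psi_n(\delta_n^{\rm ACV})\le3d\le9$. The error bound follows. ACV misclassifies one of these points only if $\psi_n(\delta_n^{\rm ACV})\ge1/2-1/M\ge0.49$, which can happen at most 18 times. ∎

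## Appendix D. Proofs from Section 3

### D.1 Proof of Theorem 1

**Upper bounds.** For $\kappa\le1$, sum Lemma 1(b) over $n$. For $\kappa>1$, combine (2) with Proposition 2. This proves part (1). The upper bound in part (2) follows from $d\le\min\{R,N\kappa/4\}$ and $\mathcal E\le1$.

For the lower bounds, we place blocks of data in orthogonal subspaces and pad with zero vectors. The objective and the Hessian separate over blocks, so total errors add.

**Large $\kappa$.** Fix $k_0\ge36$ with $32k_0^2\ge M_0$, and put $\kappa_0=(32k_0^2)^{130k_0}$. For $\kappa\ge\kappa_0$, let $k(\kappa)$ be the largest $k$ with $(32k^2)^{130k}\le\kappa$. Then $k(\kappa)\asymp\Psi(\kappa)$.

Suppose $\kappa\ge\kappa_0$ and $N>k_0$. Take $k=\min\{k(\kappa),N-1\}$ and $M=32k^2$. The $k+1$ prefixes of $(2,\dots,2)$ select that leaf. By Proposition 3, they form a block with total error at least $k/2$. Using $\min\{\lfloor R/3\rfloor,\lfloor N/(k+1)\rfloor\}$ blocks gives
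$$N\mathcal E\ge c\min\{R\Psi(\kappa),N\}.$$

**The remaining cases.** Let $m=\max\{2,\lceil1/\kappa\rceil\}\le N$. A block now consists of $m$ copies of a vector with squared norm $1/m$. Each copy has $z_n=a_n=\alpha_0$, and we drop the index $n$. Equation (5) and the definitions give
$$\delta+\big(1-\tfrac1m\big)\psi(\delta)=\Big(1+\big(1-\tfrac1m\big)w\Big)\delta^{\rm NS}=(1+w)\delta^{\rm IJ}=\frac{\alpha_0}m .$$
In particular, $\alpha_0/(2m)\le\delta\le\alpha_0/m$.

On $[0,\alpha_0/2]$ we have $\psi''\ge c$. Therefore
$$\Big(1+\big(1-\tfrac1m\big)w\Big)(\delta^{\rm NS}-\delta)=\big(1-\tfrac1m\big)(\psi(\delta)-w\delta)\ge c/m^2 .$$
Also $\psi(\delta)\le w\delta e^\delta$ and $(1-1/m)e^\delta\le e^{-1/(2m)}$. Therefore
$$(1+w)(\delta-\delta^{\rm IJ})=w\delta-\big(1-\tfrac1m\big)\psi(\delta)\ge c/m^2 .$$

All three drops lie in $[0,1]$, where $\psi'\ge c$. So each block has total error at least $c/m$. Using $\min\{R,\lfloor N/m\rfloor\}$ blocks gives
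$$N\mathcal E\ge c\min\{R/m,\ N/m^2\}.$$
If $\kappa<\kappa_0$, then $1/m\asymp\kappa\asymp\Psi(\kappa)$, and this is the claimed bound. If $\kappa\ge\kappa_0$ and $N\le k_0$, it gives $\mathcal E\ge c$, which also suffices. ∎

### D.2 Proofs of Corollaries 1 and 2

When $N/R\to\infty$, the condition $\Psi(\kappa)=o(N/R)$ is equivalent to the condition in Corollary 1. So the first claim follows from Theorem 1. For the second, apply Proposition 3 to the prefixes of $(2,\dots,2)$, with $k=N-1$ and $M=N$. The root adds at most one ACV misclassification.

For Corollary 2, note that $H\succeq\tilde B+I$ and $H\succeq I+w_nv_nv_n^T$. Hence $\tilde q_n\ge q_n$, and
$$d\le\tilde d\le\mathrm{tr}[B(\tilde B+I)^{-1}]\le K+\mathrm{tr}(B-\tilde B).$$
Since $w_n\tilde q_n<1$, Lemma 1(a) shows that the fast algorithm changes the fitted probabilities by at most $3\tilde d$ in total. Adding the bound of Proposition 2 finishes the proof. ∎

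### D.3 Proof of Theorem 2(1)

Identify the supporting subspace with $\mathbb R^R$. By (2), it suffices to show $\mathbb E\sum_n\psi_n(\delta_n)\le CR\log N$. Put $s=N^{-3}$.

The points with $a_n\ge s$ contribute at most $CR\log N$, by Proposition 2 with $L=3\log N$. At most $32R$ points have $a_n<s\le a_n\delta_n$, by Proposition 1(b). Every remaining point has $a_n\delta_n<s$. For such a point, (6) and $|\psi_m(t)|\le|t|/4$ give $\sum_{m\ne n}\psi_m(t_{mn})^2\le s$. Hence
$$\sum_{m\ne n}|\psi_m(t_{mn})|\le1/N. \tag{14}$$

For $\tau\in(0,1)$, define the halfspace $A_\tau=\{v:\sigma(-v^T\hat\beta)>\tau\}$. Define $A_\tau^{\setminus n}$ in the same way from $\hat\beta_{\setminus n}$. We allow the empty set and the whole space as halfspaces. Call $n$ *isolated at $\tau$* if $v_n\in A_\tau^{\setminus n}\setminus A_\tau$ and the two halfspaces agree on all other datapoints.

The set of $\tau$ with $v_n\in A_\tau^{\setminus n}\setminus A_\tau$ has length $\psi_n(\delta_n)$. The set of $\tau$ at which the halfspaces disagree on $v_m$ has length $|\psi_m(t_{mn})|$. So by (14), the remaining points contribute at most
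$$1+\int_0^1\#\{n\text{ isolated at }\tau\}\,d\tau .$$
It remains to bound the expected number of isolated points at a fixed $\tau$.

We use the classical count of essential support vectors (Vapnik, 1998). Label each datapoint $\varepsilon_m=+1$ if it lies in $A_\tau$, and $\varepsilon_m=-1$ otherwise. Let $(f,f_0)\in\mathbb R^{R+1}$ have minimum norm subject to $\varepsilon_m(f^Tv_m+f_0)\ge1$ for all $m$. This problem is feasible because the sample is finite. Put $\Gamma=\{v:f^Tv+f_0>0\}$. Define $\Gamma^{\setminus n}$ in the same way from the other $N-1$ points, labelled by $A_\tau^{\setminus n}$.

By the optimality conditions and Carathéodory's theorem, $(f,f_0)$ is a nonnegative combination of at most $R+1$ active constraint vectors. Deleting any other constraint leaves it optimal. So all but $R+1$ of the isolated points have $\Gamma^{\setminus n}=\Gamma$. For those points,
$$v_n\in U_n:=A_\tau^{\setminus n}\setminus\Gamma^{\setminus n}.$$
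For every $n$, the set $U_n$ depends only on the other $N-1$ points and contains none of them.

We now apply the $\epsilon$-net theorem (Blumer et al., 1989). Consider a class of sets with growth function $\Pi$, and $m\ge8/\epsilon$ i.i.d. points. The probability that some set of mass greater than $\epsilon$ contains none of the points is at most $2\Pi(2m)2^{-\epsilon m/2}$.

Differences of two halfspaces have $\Pi(2m)\le(2m+1)^{2(R+1)}$. Take $m=N-1$ and $\epsilon=CR\log N/N$, with $C$ large. Since $v_n$ is independent of $U_n$, we obtain $\mathbb P(v_n\in U_n)\le\epsilon+1/N$. The expected number of isolated points is therefore at most $R+2+N\epsilon$. ∎

### D.4 Proof of Theorem 2(2)

Assume $\min\{\kappa,N/R\}\ge\kappa_0$. Take $k=k(\min\{\kappa,N/R\})$ and $M=32k^2$, as in Appendix D.1. Place $\lfloor R/3\rfloor$ copies of the tree in orthogonal subspaces.

In each copy, give the root probability $1/N$, and give every other even node probability $1/(4kN)$. A copy has at most $M^k$ even nodes, so its total mass is
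$$p\le M^k/N\le1/(100R).$$
Put the remaining mass on the zero vector. Given $v_n$, set $y_n=1$ and $x_n=\sqrt{N\lambda}\,v_n$.

Fix one copy. The laws $\mathrm{Binomial}(N,p)$ and $\mathrm{Poisson}(Np)$ are within $p$ in total variation (Barbour and Hall, 1984). So at a cost of at most $0.01$ in probability, we may treat the node counts in this copy as independent Poisson variables.

The root then appears exactly once with probability $1/e$. Starting from the root, move repeatedly to the largest even child that appears in the sample. A step can fail in two ways.

- None of the $16k^2$ even children appears. This has probability $e^{-4k}\le1/(4k)$.
- The chosen child appears more than once. This has conditional probability at most $1/(4k)$.

So all $k$ steps succeed with probability at least $1/2$, independently of the root count. By Markov's inequality, the copy receives more than $M^{k+1}$ points with probability at most $1/M\le0.01$.

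The sample from this copy therefore selects a leaf with probability at least $1/(2e)-0.02>1/7$. When it does, Proposition 3 gives total error at least $k/2$. Summing over copies,
$$N\,\mathbb E\,\mathcal E\ge\lfloor R/3\rfloor\,\frac k{14}\ge cR\,\Psi\big(\min\{\kappa,N/R\}\big).\qquad∎$$
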